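# Counting Features and Kernel Sections: Sharp Exponents for Universal Kernels on the Torus

Claude

*Autonomous unpublished manuscript*

**Abstract**

Micchelli, Xu and Zhang proved that the sections of a continuous kernel and its features approximate the same functions in the uniform norm. They asked how the numbers of terms compare for a given target and a given error. We answer this question for the kernels on the $d$-dimensional torus, $d\ge2$, whose Fourier coefficients behave like $\exp(-\beta|k|^\alpha)$. For every $\alpha>0$ we find the optimal power of the number of sections that bounds the number of features, up to logarithms. We also find the optimal power in the opposite direction, when the frequencies used are required to form a connected set. No restriction is placed on the smoothness of the target, the position of the centers or the size of the coefficients.

**Keywords:** universal kernels, nonlinear approximation, Fourier features, translation invariant kernels

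## 1. Introduction

Let $K(x,y)=\sum_j\phi_j(x)\overline{\phi_j(y)}$ be a continuous kernel on a compact space, with continuous $\phi_j$. A target function may be approximated by linear combinations of the *sections* $K(\cdot,y)$ or of the *features* $\phi_j$. The main theorem of Micchelli et al. (2006, Theorem 4) says that the two families have the same closed span in the uniform norm. It does not say how many terms are needed, and that paper ends by asking how the two numbers are related for a prescribed target and error.

For arbitrary kernels the number of sections does not control the number of features, as an example in Section 2 shows. We study the question on $\mathbb T^d:=(\mathbb R/2\pi\mathbb Z)^d$, $d\ge2$, for the kernels
$$K(x,y):=\sum_{k\in\mathbb Z^d}\lambda_ke_k(x)\overline{e_k(y)},\qquad e_k(x):=e^{i(k,x)},\qquad \lambda_k\asymp e^{-\beta|k|^\alpha},\tag{1}$$
where $\alpha,\beta>0$. Their features are $\sqrt{\lambda_k}\,e_k$. The case $\alpha=2$ contains the periodized Gaussian. The case $\alpha=1$ contains the periodized Poisson kernel, which is an inverse multiquadric.

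Let $\|\cdot\|$ be the uniform norm on $\mathbb T^d$. We call $S\subseteq\mathbb Z^d$ *connected* if it contains $0$ and each of its points is joined to $0$ by unit steps within $S$. For $f\in C(\mathbb T^d)$ and $\varepsilon>0$ we define three positive integers:

- $N(f,\varepsilon)$, the least number of sections having a linear combination within $\varepsilon$ of $f$;
- $n(f,\varepsilon)$, the least number of features having such a combination;
- $n_c(f,\varepsilon)$, the least such number of features whose frequencies form a connected set.

The third count is needed because a single feature of high frequency requires many sections. Put $\theta:=\max\{1-\alpha/2,0\}$ and define two exponents as follows.

| | $0<\alpha<1$ | $\alpha=1$ | $\alpha>1$ |
|---|---|---|---|
| $\gamma$ | $1+d\theta/\alpha$ | $\min\{d,(d+3)/2\}$ | $1+d\theta$ |
| $\gamma'$ | $2+(d-2)\theta$ | $2+(d-2)\theta$ | $1+(d-1)\theta$ |

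Our main result, Theorem 12, states that for all $\|f\|\le1$ and $0<\varepsilon\le1/2$,
$$n(f,2\varepsilon)\le n_c(f,2\varepsilon)\le C\,N(f,\varepsilon)^{\gamma}\log^C\frac{2N(f,\varepsilon)}{\varepsilon},\tag{2}$$
$$N(f,2\varepsilon)\le C\,n_c(f,\varepsilon)^{\gamma'}\log^C\frac{2n_c(f,\varepsilon)}{\varepsilon},\tag{3}$$
and that neither exponent can be lowered. The exponent $\gamma$ is optimal even for the unrestricted count $n$. Thus, up to logarithms, features are as economical as sections for every target exactly when $\alpha\ge2$.

The later theory of universality, for example Carmeli et al. (2010), Sriperumbudur et al. (2011) and Wang and Zhang (2013), is qualitative. The strongest general comparison we know is that of Neumayer and Ullrich (2026). On the unit ball of the Hilbert space of any bounded kernel, they bound the optimal worst case uniform error of interpolation by $m$ sections by $(m+1)/(m-n+1)$ times that of linear methods of rank $n\le m$. The estimates of Maiorov (2005) and Dũng and Micchelli (2013) for translates on the torus also concern the worst member of a class. Such results do not compare the two costs of one given target.

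For individual targets, Mhaskar (2004) proved direct and converse theorems for Gaussian networks in terms of the minimal separation of the centers. Erdélyi (2006) obtained Bernstein inequalities without separation in one variable. The effect of coalescing centers in several variables is studied by Fernández and Zuazua (2026) and in the preprint arXiv:2612.06542. We know of no earlier determination of the exponents in (2) and (3). The count $n_c$ is in the spirit of tree approximation (Cohen et al., 2001).

Section 2 collects the tools. Sections 3 and 4 prove (2) and (3), and Section 5 constructs targets for which they are sharp. Section 6 records what remains open.

## 2. Kernels Defined by Fourier Features

We first explain why a hypothesis such as (1) is needed. On the circle, $K(x,y)=\cosh(\pi-|x-y|)$, $|x-y|\le2\pi$, is universal, with Fourier coefficients proportional to $(1+k^2)^{-1}$. The function
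$$K(\cdot,s)+K(\cdot,-s)-2\cosh(s)K(\cdot,0)$$
vanishes off $[-s,s]$ and has its largest modulus at $0$. Normalize it to obtain $f_s$ with $\|f_s\|=1$. By the pigeonhole principle there is $Q=Q(n)$ such that every trigonometric polynomial $g$ with $n$ terms and $\|g\|\le2$ satisfies $|g(2\pi j/Q)-g(0)|\le1/4$ for some $0<j<Q$. Hence $n(f_s,1/4)\to\infty$ as $s\to0$, although three sections represent $f_s$ exactly.

From now on $K$ is as in (1). Positive constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $K$. A *sum of $N$ sections* is a function $g=\sum_{j=1}^Nc_jK(\cdot,y_j)$. Its Fourier coefficients are
$$\hat g(k)=\lambda_kp(k),\qquad p(k):=\sum_{j=1}^Nc_je^{-i(k,y_j)}.\tag{4}$$

The first lemma is a crude form of the estimates of Turán (1984).

**Lemma 1** *Let $g$ be a sum of $N$ sections, let $L\ge\log N$ exceed a sufficiently large constant, and put $R_0:=(NL^2)^{1/\min\{\alpha,1\}}$. Then $|\hat g(k)|\le e^{-\beta|k|^\alpha/2}\|g\|$ for $|k|\ge R_0$.*

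**Proof** In one variable, a sum $p(l)=\sum_{j=1}^Nc_jz_j^l$ with $|z_j|=1$ satisfies
$$|p(l)|\le(1+2|l|)^{N-1}\max_{0\le j<N}|p(j)|.$$
This follows by induction, since $\tilde p(l):=p(l+1)-z_Np(l)$ has $N-1$ terms and $|p(l)|\le|p(0)|+|l|\max_{|j|\le|l|}|\tilde p(j)|$. Applying it in each variable gives
$$|\hat g(k)|\le Ce^{-\beta|k|^\alpha}(1+2|k|)^{dN}e^{\beta(dN)^\alpha}\|g\|.$$
For $|k|\ge R_0$, both $N\log(1+2|k|)$ and $N^\alpha$ are arbitrarily small multiples of $|k|^\alpha$ when $L$ is large. ■

In particular $N(e_k,1/2)\to\infty$ as $|k|\to\infty$, so $n_c$ cannot be replaced by $n$ in (3). The next lemma is the classical rank bound for Hankel matrices of exponential sums.

**Lemma 2** *Let $g$ be a sum of $N$ sections, $P$ a finite set of pairs of lattice points, and $U,V$ real functions on $P$. For $\pi=(a,b)$ and $\pi'=(a',b')$ in $P$ set*
$$Z(\pi,\pi'):=U(\pi)+V(\pi')-\beta|a+b'|^\alpha,\qquad X(\pi,\pi'):=|\hat g(a+b')|e^{-Z(\pi,\pi')}.$$
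*If every diagonal entry of $X$ exceeds $CN$ times every off-diagonal entry, then $|P|\le N$.*

**Proof** By (4), the matrix $p(a+b')e^{-U(\pi)-V(\pi')}$ has rank at most $N$, and the moduli of its entries are comparable to those of $X$. A principal submatrix of order $N+1$ would be strictly diagonally dominant, hence invertible. ■

For $\alpha\le1$ we always use Lemma 2 in the following way. Given $R$, let $\ell$ be the tangent line to $r\mapsto\beta r^\alpha$ at $R$, and choose $U,V$ so that $U(\pi)+V(\pi')=\ell(|a|+|b'|)$. Then
$$Z=\alpha\beta R^{\alpha-1}\big(|a|+|b'|-|a+b'|\big)+\big(\ell(|a+b'|)-\beta|a+b'|^\alpha\big).\tag{5}$$
Both terms are nonnegative. If $|a|\asymp|b'|\asymp R$, the first is comparable to $R^\alpha$ times the squared angle between $a$ and $b'$. The second vanishes if $\alpha=1$. If $\alpha<1$ and $|a+b'|\asymp R$, it is comparable to $R^{\alpha-2}(|a+b'|-R)^2$.

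For $\alpha>1$ we use convexity. Modify $\beta|k|^\alpha$ in the unit ball to obtain a radial function $\omega\in C^2(\mathbb R^d)$ with $\nabla^2\omega(k)\asymp(1+|k|)^{\alpha-2}I$. Let $\varphi$ be its Legendre transform and write $\kappa=\kappa(\xi):=(\nabla\omega)^{-1}(\xi)$, so that $\nabla^2\varphi(\xi)=\nabla^2\omega(\kappa)^{-1}$. With $B(l,k):=\omega(l)-\omega(k)-(\nabla\omega(k),l-k)$ we have
$$(l,\xi)-\omega(l)=\varphi(\xi)-B(l,\kappa).\tag{6}$$
Put
$$H(k):=(1+|k|)^{\max\{\alpha-2,0\}},\qquad \Pi(k):=k(1+|k|)^{-\theta},\qquad D(k,l):=|\Pi(k)-\Pi(l)|.$$
Here $\theta<1/2$, and the derivative of $\Pi$ is symmetric and comparable to $(1+|k|)^{-\theta}I$. Integrating this derivative and $\nabla^2\omega$ along segments gives
$$D(k,l)\asymp\frac{|k-l|}{(1+|k|+|l|)^{\theta}},\qquad B(l,k)\ge cH(k)D(k,l)^2.\tag{7}$$
Also $B(l,k)\le CH(k)|l-k|^2$ when $|l-k|\le2d^2$.

Finally, let $\operatorname{Log}z:=(\log|z_1|,\dots,\log|z_d|)$ for $z\in(\mathbb C^*)^d$. To a measure $\nu$ on $\mathbb T^d$ of total variation at most one we associate
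$$F_\nu(z):=\sum_l\lambda_l\nu_lz^l,\qquad \nu_l:=\int e_l\,d\nu.\tag{8}$$
The measure annihilates $K(\cdot,y)$ exactly when $F_\nu(e^{-iy})=0$. By the Hahn–Banach theorem, the distance from $f$ to a span of sections is the supremum of $|\int f\,d\nu|$ over those $\nu$ that annihilate them.

## 3. From Kernel Sections to Features

Let $g$ be a sum of $N$ sections with distinct centers and $\|g\|\le1$, and let $0<\delta<1$. Put $L:=\log(N/\delta)+C_*$, where the constant $C_*$ is as large as the arguments require.

By Lemma 1, the coefficients of $g$ with $|k|>R_0$ have total modulus at most $\delta/2$. There are at most $e^{CL}$ other coefficients. Hence, for a suitable constant $C_1$, the Fourier series of $g$ restricted to any set containing
$$E:=\{k:|k|\le R_0,\ |\hat g(k)|>e^{-C_1L}\}$$
is within $\delta$ of $g$. We must cover $E$ by a small connected set.

**Proposition 3** *If $\alpha\le1$, then $E$ lies in a connected set of at most $N^\gamma L^C$ points.*

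**Proof** The frequencies with $|k|\le L^{4/\alpha}$ lie in a cube with $L^C$ points. Let $L^{4/\alpha}\le R\le R_0$ and $M:=LR^\theta$.

Suppose that $\alpha<1$. Take a maximal $M$-separated subset $A$ of $E\cap\{R\le|k|\le R+R^\theta\}$. For each $k\in A$ and $s\in M\mathbb Z$ with $|s|\le R/4$, let $a$ be a lattice point nearest to $k/2+sk/|k|$, and put $b:=k-a$. We estimate (5) for these pairs.

- On the diagonal, $Z=O(1)$.
- For two pairs with different $k$, the angle between $a$ and $b'$ is at least $cM/R$.
- For two pairs with the same $k$ and different $s$, we have $|a+b'|\asymp R$ and $\big||a+b'|-R\big|\ge M/2$.

Thus $Z\ge cL^2$ off the diagonal, and Lemma 2 gives $|A|\le CNM/R=CNLR^{-\alpha/2}$. A dyadic shell of radius $R$ is covered by $O(R^{\alpha/2})$ such thin shells, and there are $O(L)$ dyadic shells. So the rest of $E$ is covered by $O(NL^2)$ cubes of side $O(LR_0^\theta)$. Joining a cube to the origin takes $O(R_0)$ points, and $R_0\le R_0^{d\theta}$. The total is at most $NR_0^{d\theta}L^C$, as required.

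Suppose that $\alpha=1$. Take a maximal subset $A$ of $E\cap\{R\le|k|\le2R\}$ whose directions are $M/R$-separated, and use only $s=0$. The second term of (5) vanishes, so the same argument gives $|A|\le N$. This part of $E$ lies within $2M$ of the segments $[0,2k]$, $k\in A$. It therefore lies in a connected set of $O(NRM^{d-1})$ points. Summing over dyadic $R$ gives $N^{(d+3)/2}L^C$. The cube $[-R_0,R_0]^d$ gives the other bound $N^dL^C$. ■

For $\alpha>1$ we work on the Stein manifold $(\mathbb C/2\pi i\mathbb Z)^d\cong(\mathbb C^*)^d$, with coordinate $\zeta$, real part $\xi$ and Lebesgue measure. We use the following estimate (Hörmander, 1965; Demailly, 1982). Let $\varphi$ be a $C^2$ function whose complex Hessian has least eigenvalue $\tau(\zeta)>0$, and let $\psi$ be plurisubharmonic. Let $v$ be a bounded, compactly supported, $\bar\partial$-closed $(0,1)$-form. Then $\bar\partial u=v$ has a solution with
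$$\int|u|^2e^{-\varphi-\psi}\le C\int\tau^{-1}|v|^2e^{-\varphi-\psi},\tag{9}$$
provided the right side is finite.

Forcing zeros by a singular weight goes back to Bombieri (1970). Ross and Witt Nyström (2017) use weights with prescribed singularities to localize Bergman kernels. In the next proof we construct a weight that differs from $\varphi$ only near a short connected chain.

**Proposition 4** *If $\alpha>1$, then $E$ lies in a connected set of at most $N^\gamma L^C$ points.*

**Proof** Put $\zeta_j:=-iy_j$ and $u_k(\zeta):=\exp((k,\zeta)-\omega(2dk)/(2d))$, where the pairing is bilinear. By (6),
$$|u_k|^{2d}=e^{\varphi(\xi)-B(2dk,\kappa)}.$$
The vectors $(u_k(\zeta_j))_j$ span $\mathbb C^N$ and tend to zero as $|k|\to\infty$. Choose a set $\Lambda$ of $N$ indices for which their determinant has maximal modulus. By Cramer's rule there are coefficients $|c_{kl}|\le1$ such that each $f_k:=u_k-\sum_{l\in\Lambda}c_{kl}u_l$ vanishes at all $\zeta_j$.

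The family $(f_k)$ is locally bounded, hence locally uniformly Lipschitz. Therefore
$$\psi_0:=2d\log\frac{\sup_k|f_k|}{N+1}$$
is plurisubharmonic, $\psi_0\le\varphi$, and $\psi_0\le2d\log|\zeta-\zeta_j|+\text{const}$ near each $\zeta_j$.

If $D(\kappa,2d\Lambda)\ge L$, choose $k$ with $2dk$ nearest to $\kappa$. By (7),
$$|f_k|\ge e^{\varphi/(2d)}\big(e^{-CH(\kappa)}-Ne^{-cH(\kappa)L^2}\big).$$
Consequently,
$$\psi_0\ge\varphi-CH(\kappa)L\qquad\text{when }D(\kappa,2d\Lambda)\ge L.\tag{10}$$

Let $\Lambda_0$ consist of the points of $2d\Lambda\cup\{0\}$ that are joined to $0$ within this set by steps of $D$-length at most $4L$. Put $\sigma(k):=D(k,\Lambda_0)$ and
$$\Theta(\xi):=\sup\{(l,\xi)-\omega(l):l\in\mathbb R^d,\ \sigma(l)\ge3L\}.$$
This function is convex and at most $\varphi$. By (6) and (7), it equals $\varphi$ where $\sigma(\kappa)\ge3L$, and it is at most $\varphi-cH(\kappa)L^2$ where $\sigma(\kappa)\le2L$.

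Where $L\le\sigma(\kappa)\le2L$, estimate (10) applies, so $\Theta<\psi_0$ there. We may therefore define a plurisubharmonic function by
$$\psi:=\psi_0\ \text{ on }\{\sigma(\kappa)<2L\},\qquad \psi:=\max\{\psi_0,\Theta\}\ \text{ on }\{\sigma(\kappa)>L\}.$$
It satisfies $\psi\le\varphi$, with equality where $\sigma(\kappa)\ge3L$. Since $\kappa=0$ at each $\zeta_j$, the function $e^{-\psi}$ is not integrable near these points.

Let $\chi$ equal $1$ where $\sigma(\kappa)\le3L$, equal $0$ where $\sigma(\kappa)\ge4L$, and be linear in $\sigma(\kappa)$ in between. On its support $|\kappa|\le e^{CL}$. So the volume of the support, and the values of $|\nabla\chi|$ and $\tau^{-1}$ on it, are at most $e^{CL}$.

Write $w_l(\zeta):=e^{(l,\zeta)-\omega(l)}$ and fix $k\in\mathbb Z^d$ with $\sigma(k)\ge5L$. On the support of $\chi$ we have $|w_k|e^{-\varphi}\le e^{-cL^2}$. Solve $\bar\partial u=w_k\bar\partial\chi$ by (9). Near each $\zeta_j$ the solution is holomorphic, and it must vanish at $\zeta_j$. Hence $q:=\chi w_k-u$ is holomorphic, agrees with $w_k$ at all $\zeta_j$, and satisfies
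$$\int|q|^2e^{-2\varphi}\le e^{CL-cL^2}.$$

Expand $q=\sum_lq_lw_l$. The $w_l$ are orthogonal for the weight $e^{-2\varphi}$. Integration over $|\kappa-l|\le H(l)^{-1/2}$ shows that their squared norms are at least $c(1+|l|)^{-C}$. Summing the identities $w_k(\zeta_j)=q(\zeta_j)$ with the coefficients $c_j$ gives
$$e^{-\omega(k)}p(k)=\sum_lq_le^{-\omega(l)}p(l).$$
By the Cauchy–Schwarz inequality and Lemma 1,
$$|\hat g(k)|^2\le e^{CL-cL^2}\sum_l(1+|l|)^C|\hat g(l)|^2\le e^{CL-cL^2}.$$
Thus $k\notin E$, and so $\sigma<5L$ on $E$.

Let $\Lambda_1$ be the image of $\Lambda_0$ under radial retraction onto the ball of radius $R_0$. This retraction does not increase $D$, because $\Pi$ conjugates it to the Euclidean projection onto a ball. By (7), $E$ lies within Euclidean distance $CLR_0^\theta$ of $\Lambda_1$, and $\Lambda_1$ is joined to $0$ by steps of at most that length. Cubes of side a large multiple of $LR_0^\theta$ centered at its at most $N+1$ points give the required set. ■

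**Theorem 5** *Inequality (2) holds for every $\alpha>0$.*

**Proof** Take a sum $g$ of $N(f,\varepsilon)$ sections within $\varepsilon$ of $f$. Apply Proposition 3 or 4 to $g/2$ with $\delta=\varepsilon/2$. ■

## 4. From Features to Kernel Sections

In view of (8), we want a small set of zeros on the unit torus that forces a holomorphic function to be small far from that torus. We place the zeros on a rational curve whose logarithmic image follows a binary tree. The idea of realizing a graph in this way comes from tropical geometry (Mikhalkin, 2005); all estimates needed here are proved below.

Let
$$\Sigma:=\Big\{\Big(\log\Big|\frac{w-s}{w+s}\Big|\Big)_{s=1}^d:\ |w-1-i|\le\tfrac12\Big\}\subseteq\mathbb R^d.$$
The first two coordinates have nonzero Jacobian at $w=1+i$, since the ratio of $2/(w^2-1)$ to $4/(w^2-4)$ is not real there. Hence the projection of $\Sigma$ onto these coordinates contains a disc.

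**Lemma 6** *There is $C_0=C_0(d)$ with the following property. Let $J,\mu$ be positive integers and $h\ge C_0J$. Let $\xi_1=0,\xi_2,\dots,\xi_m\in\mathbb R^d$ satisfy $m\le2^{J-1}$ and $|\xi_{j+1}-\xi_j|\le h$. Denote by $\mathcal B$ the ball about $0$ of radius $C_0Jh2^J$.*

*Then there are a set $W\subseteq\operatorname{Log}^{-1}(0)$ with $|W|\le C_0\mu J^22^J$ and, for each $\xi\in\bigcup_j(\xi_j+\Sigma)$, a point $z_\xi$ with $|\operatorname{Log}z_\xi-\xi|\le e^{-h/2}$, such that the following holds. If $F$ is holomorphic on $(\mathbb C^*)^d$ and vanishes on $W$, if $\Phi\in C^2(\mathcal B)$ satisfies $\nabla^2\Phi\le(\mu/h)I$, and if $\log|F|\le\Phi\circ\operatorname{Log}$ on $\operatorname{Log}^{-1}\mathcal B$, then*
$$\log|F(z_\xi)|\le\Phi(\operatorname{Log}z_\xi)-\mu h.$$

**Proof** *The curve.* Put $n:=2^J$. List each $\xi_j$ twice and repeat the last one as needed, obtaining $x_0,\dots,x_{n-1}$. The dyadic blocks $v\subseteq\{0,\dots,n-1\}$ form a binary tree. A block of $2^j$ indices has height $j(v)=j$, and we put $x_v:=x_{\min v}$. If $v$ has parent $v'$, put $\Delta_v:=x_v-x_{v'}$. Then $|\Delta_v|\le h2^{j(v)}$, and $\Delta_v=0$ for leaves.

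Let $\rho_j:=\exp(3h2^j)$ and $\tau_j:=(\rho_j\rho_{j+1})^{1/2}$. Give the root the center $0$, and give the two children of a block $v$ the centers $a_v\pm\rho_{j(v)}$, where $a_v$ is the center of $v$.

From now on $u$ and $v$ range over blocks other than the root. For $v$ of height $j$ and $1\le s\le d$, define two real *punctures* and a function of $t\in\mathbb C$ by
$$b^\pm_{v,s}:=a_v\pm s\tau_je^{\pm\Delta_{v,s}/2},\qquad g_{v,s}(t):=\log\Big|\frac{t-b^+_{v,s}}{t-b^-_{v,s}}\Big|.$$
Let $r_0$ be the rational map with coordinates $\prod_v(t-b^+_{v,s})/(t-b^-_{v,s})$, and put $G:=\operatorname{Log}r_0=\sum_vg_v$.

The punctures of $v$ have distance between $e^h\rho_j$ and $de^{-h}\rho_{j+1}$ from $a_v$. Their unit neighborhoods lie in the annulus
$$A_v:=\{t:e^h\rho_j/2\le|t-a_v|\le2de^{-h}\rho_{j+1}\}.$$
The annuli of the proper subblocks of $v$ lie within $2\rho_j$ of $a_v$. Hence, for $t\in A_v$ and $u\ne v$,
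$$\log|t-b^\pm_{u,s}|=O(e^{-h})+\begin{cases}\log(s\tau_{j(u)})\pm\Delta_{u,s}/2,&u\supset v,\\ \log|t-a_v|,&u\subset v,\\ \log(2\rho_l),&u\cap v=\emptyset,\end{cases}\tag{11}$$
where $l$ is the height of the smallest block containing $u$ and $v$. In particular,
$$G=x_{v'}+g_v+O(ne^{-h})\quad\text{on }A_v.\tag{12}$$
We call $t^*=a_v+\tau_0w$ a *marked point* if $v$ is a leaf and $|w-1-i|\le1/2$. It lies in $A_v$. By (12), every point of $\bigcup_j(\xi_j+\Sigma)$ is within $O(ne^{-h})$ of some $G(t^*)$.

*A barrier.* Let $\Omega$ be the set of $t\in\mathbb C$ such that $|g_{v,s}(t)|<13dJh2^{j(v)}$ for all $v,s$. It is open and contains the marked points and all large $t$. Its closure contains no puncture. Define
$$V(t):=340d^2J\sum_{u,s,\pm}2^{j(u)}\log|t-b^\pm_{u,s}|,$$
$$\mathcal E:=\frac1h\sum_u(x_u+x_{u'},g_u)-V,\qquad Q:=\frac{|G|^2}{h}-\mathcal E.$$
The function $\mathcal E$ is harmonic off the punctures, and $\mathcal E(t)+P_0\log|t|\to0$ at infinity, where $P_0:=680d^3J^2n$.

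Since $(x_u+x_{u'},\Delta_u)=|x_u|^2-|x_{u'}|^2$, the terms of $\mathcal E$ coming from the ancestors of $v$ in the first sum telescope. So (11) and (12) give
$$Q=\frac{(g_v,g_v-\Delta_v)}{h}+V+O(\eta)\quad\text{on }A_v\cap\overline\Omega,\qquad \eta:=n^2J^2e^{-h}.\tag{13}$$
We can make $\eta$ as small as we wish by increasing $C_0$. The terms $\pm\Delta_{u,s}/2$ in (11) cancel in $V$. Thus, for fixed $w$, the value $Q(a_v+\tau_0w)$ is the same for all leaves up to $O(\eta)$.

We claim that for every marked point $t^*$,
$$\max_{\partial\Omega}Q\le Q(t^*)-3h/2.\tag{14}$$
Let $t\in\partial\Omega$. Then $|g_{v,s}(t)|=13dJh2^j$ for some $s$ and some $v$ of height $j$. The nearer of the two punctures $b^\pm_{v,s}$, call it $b$, satisfies
$$|t-b|\le e^{-13dJh2^j}\rho_{j+1}\le1.$$
So $t\in A_v$. By the preceding paragraph we may assume that $t^*$ belongs to a leaf contained in $v$.

By (11), the blocks $u\not\subseteq v$ contribute $O(\eta)$ to $V(t)-V(t^*)$. The punctures of the blocks $u\subseteq v$ are at distance at most $\rho_{j+1}=\exp(6h2^j)$ from $t$ and at least $1$ from $t^*$. Their weights $2^{j(u)}$ add up to at most $2dJ2^j$. Using the better bound at $b$, we get
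$$V(t)-V(t^*)\le340d^2J\,(12dJ-13dJ)\,h4^j+O(\eta).$$
The first term in (13) is at most $338d^3J^2h4^j$ at $t$, and it is nonnegative at $t^*$. Hence $Q(t)-Q(t^*)\le-2h+O(\eta)$, which proves (14).

*The zeros.* Put $P:=\mu P_0$. For large $T$ define $r(t):=r_0(t)/r_0(T^2/t)$ coordinatewise. As $r_0$ has real coefficients, $\operatorname{Log}r=0$ on $|t|=T$. Let $W:=\{r(t):t^{2P}=T^{2P}\}$ and
$$\mathcal E_T(t):=\mu\mathcal E(t)+\mu\mathcal E(T^2/t)+P\log T+\log\big|(t/T)^P-(T/t)^P\big|.$$
The singularities at $0$ and $\infty$ cancel. The function $Q_T:=\mu|\operatorname{Log}r|^2/h-\mathcal E_T$ is invariant under $t\mapsto T^2/t$. As $T\to\infty$, we have $\operatorname{Log}r\to G$ and $Q_T\to\mu Q$ uniformly on bounded subsets of $\overline\Omega$. We take $z_\xi:=r(t^*)$ for the marked point corresponding to $\xi$.

Given $F$ and $\Phi$, concavity provides an affine function $\ell$ with $\Phi\le\ell+\mu|\cdot|^2/h$ on $\mathcal B$ and equality at $\operatorname{Log}z_\xi$. Let $\Omega_T$ be the set of points $t$ of the Riemann sphere for which both $t$ and $T^2/t$ lie in $\Omega\cup\{\infty\}$. Since $F$ vanishes on $W$, the function
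$$\log|F\circ r|-\ell(\operatorname{Log}r)-\mathcal E_T$$
is subharmonic near $\overline{\Omega_T}$.

On $\partial\Omega_T$ we have $\operatorname{Log}r\in\mathcal B$ by (12). There the function is at most $Q_T\le\mu\max_{\partial\Omega}Q+o(1)$. At $t^*$ it equals $\log|F(z_\xi)|-\Phi(\operatorname{Log}z_\xi)+Q_T(t^*)$. The maximum principle and (14) now give the assertion for all large $T$, uniformly in $F$, $\Phi$ and $\xi$. ■

We combine this lemma with aliasing on a uniform grid, a standard way of producing features from translates (Mhaskar and Micchelli, 1995).

**Proposition 7** *Let $S$ be a connected set of $n$ points and let $0<\delta<1$. There are at most $Cn^{\gamma'}\log^C(2n/\delta)$ sections whose span is within distance $\delta/n$ of every $e_k$, $k\in S$.*

**Proof** Let $L:=\lceil\log(n/\delta)+C_*\rceil$ with $C_*$ large. Traversing a spanning tree gives a path of length at most $2n$ through all of $S$. For $R=1,2,4,\dots$ with $R\le n$, put $S_R:=\{k\in S:R\le1+|k|<2R\}$. There are $O(L)$ such sets, and we treat each separately.

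*The case $\alpha>1$.* Fix $a>4$ with $a(1-2\theta)>1$. Set $R':=RL^a$ and $M:=\lceil LR'^{\,\theta}\rceil$. By (7), for $k\in S_R$ and $|l-k|\le R'$,
$$B(l,k)\ge H_*|l-k|^2,\qquad H_*:=cR^{\alpha-2}L^{-2a\theta}.$$
Put $h:=H_*M^2$, so that $h\ge cL^2$. Convexity gives
$$B(k+Ml,k)\ge h|l|\min\{|l|,R'/M\},\qquad l\in\mathbb Z^d.\tag{15}$$

Cut the path into $O(n/R)$ pieces of length at most $R/4$, and fix a piece meeting $S_R$. Its image under $M\nabla\omega$, preceded by a segment from the origin, has length at most $CMR^{\alpha-1}$. Choose points $\xi_1=0,\dots,\xi_m$ along this image with spacing at most $h/4$, where
$$m\le C(1+MR^{\alpha-1}/h)\le R^{1-\theta}L^C.$$
Apply Lemma 6 with $\mu=1$ and the least admissible $J$, which is $O(L)$. Take as centers all $y$ with $e^{-iMy}\in W$. Their number is
$$M^d|W|\le R^{1+(d-1)\theta}L^C.$$
Over all pieces and all $R$, this gives at most $n^{1+(d-1)\theta}L^C$ centers.

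Let $k\in S_R$ lie on the piece, and let $\nu$ as in (8) annihilate these sections. Averaging $F_\nu$ over $M$th roots of unity shows that
$$F(z):=\sum_l\frac{\lambda_{k+Ml}}{\lambda_k}\nu_{k+Ml}z^l$$
vanishes on $W$. With $x:=|\operatorname{Log}z-M\nabla\omega(k)|$, its $l$th term has modulus at most $C\exp(x|l|-B(k+Ml,k))$.

If $\operatorname{Log}z\in\mathcal B$, the choice of $a$ gives
$$x\le CJ(h+MR^{\alpha-1})\le hR'/(2M).$$
So (15) yields $|F(z)|\le Ce^{x^2/(2h)}$ there. It also yields $|F(z)-\nu_k|\le Ce^{-h/2}$ when $x\le h/2$. Lemma 6 provides a point with $x\le h/2$ at which $|F|\le Ce^{h/8-h}$. Therefore $|\nu_k|\le Ce^{-h/2}\le\delta/n$, and duality finishes this case.

*The case $\alpha\le1$.* For a power of two $M$, set
$$s_M(u):=\prod_{j=0}^{\log_2M}\cos(u/2^j)^{L^22^j}.$$
This is a combination of $O(L^2M\log2M)$ exponentials with real frequencies. It satisfies $s_M(0)=1$, $|s_M|\le1$, and $|s_M(u)|\le e^{-cL^2|u|}$ for $1/2\le|u|\le M$. Choose powers of two $M_1\asymp RL^{2/\alpha}$ and $M_2\asymp R^\theta L^{2/\alpha}$.

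Cut the path into $O(n/R^\theta)$ pieces of length at most $R^\theta$. For a piece meeting $S_R$, choose an orthonormal basis $v_1,\dots,v_d$ such that the line $\mathbb Rv_1$ meets the piece. For $k\in S_R$ on this piece, put
$$p(l):=s_{M_1}\big(d\,(v_1,l-k)\big)\prod_{j=2}^ds_{M_2}\big(d\,(v_j,l-k)\big).$$
By (4), $\lambda_k^{-1}\sum_l\lambda_lp(l)e_l$ is a sum of at most $R^{1+(d-1)\theta}L^C$ sections, with centers depending only on the piece. The total number of centers is at most $n^{2+(d-2)\theta}L^C$. It remains to show that
$$\sum_{l\ne k}|p(l)|\lambda_l/\lambda_k\le\delta/n.$$

The terms with $|l-k|>M_1/d$ add up to at most $Ce^{-cL^2}$. There are at most $e^{CL}$ other terms, and we show that each is at most $Ce^{-cL^2}$.

Write $l-k=uv_1+v$ with $v\perp v_1$. Since $k$ is within $R^\theta$ of $\mathbb Rv_1$, we have $|k|^\alpha\le|(v_1,k)|^\alpha+C$. Hence $\lambda_l/\lambda_k\le Ce^{\beta|u|}$.

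- If $d|u|\ge1/2$, the first factor of $p$ gives the bound.
- If $d|u|<1/2$ and $|v|\le M_2/d$, one of the other factors gives it, because $|l-k|\ge1$.
- If $d|u|<1/2$ and $|v|>M_2/d$, then $|l|^2\ge|k|^2+|v|^2/2$, because $\theta\ge1/2$. Thus $|l|^\alpha-|k|^\alpha\ge c\min\{R^{\alpha-2}|v|^2,|v|^\alpha\}\ge cL^2$. ■

**Theorem 8** *Inequality (3) holds for every $\alpha>0$.*

**Proof** A trigonometric polynomial within $\varepsilon$ of $f$ has coefficients of modulus at most $2$. Replace each of its features by means of Proposition 7, with $\delta=\varepsilon/2$. ■

For $\alpha\ge2$ we have $\gamma=\gamma'=1$, so Theorems 5 and 8 identify the rate of approximation of each target.

**Corollary 9** *Let $\alpha\ge2$, $f\in C(\mathbb T^d)$ and $r\ge0$. As $\varepsilon\to0$, we have $N(f,\varepsilon)\le\varepsilon^{-r-o(1)}$ if and only if $n_c(f,\varepsilon)\le\varepsilon^{-r-o(1)}$.*

## 5. Examples of Extremal Targets

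In this section $R\to\infty$ and $\varepsilon$ is a fixed negative power of $R$. The logarithmic factors in (2) and (3) are then at most powers of $\log R$.

If $\alpha\ge2$, take $f(x):=R^{-1}\sum_{j=0}^{R-1}e^{ijx_1}$ with $R$ an integer. At every error below $1/R$ we have $n=n_c=R$. By (2) and (3), $N$ equals $R$ up to logarithmic factors. So the exponent $1$ is optimal in both directions, and we assume below that $\alpha<2$.

**Proposition 10** *The bound for $n(f,2\varepsilon)$ in (2) fails for every exponent smaller than $\gamma$.*

**Proof** In each case we construct a set $A\subseteq\mathbb Z^d$, an integer $N$, and at most $R^C$ functions $g_j$ of norm at most $R^C$, with two properties:

- (a) every sum $\sum_j\pm g_j$ is approximated by a sum of $N$ sections with an error smaller than any fixed negative power of $R$;
- (b) for each $k\in A$ there is $j$ with $|\hat g_j(k)|\ge R^{-C}$.

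Choose the signs at random. Changing the sign of the function in (b) shows that the $k$th coefficient of the sum has modulus at least $R^{-C}$ with probability at least $1/2$. So some choice of signs achieves this on half of $A$. Divide that sum by a power of $R$ to get $\|f\|\le1$, and take $\varepsilon$ to be a sufficiently small power of $R$. Then $N(f,\varepsilon)\le N$ and $n(f,2\varepsilon)\ge|A|/2$. It therefore suffices to arrange that $|A|\ge N^\gamma/\log^CR$ and $N\ge R^c$.

*The case $\alpha<1$, and the case $\alpha=1$, $d=2$.* Let $m:=\lceil\alpha\beta(2R)^\alpha\rceil$ and $r_j:=(j/(\alpha\beta))^{1/\alpha}$. Define
$$g_j:=e^{\beta r_j^\alpha}\sum_k\lambda_k\Big(\frac{k_1+ik_2}{r_j}\Big)^je_k,\qquad1\le j\le m.$$
The function $r^je^{-\beta r^\alpha}$ is maximal at $r_j$. So the coefficients of $g_j$ are bounded, and they are at most $Ce^{-\beta|k|^\alpha/2}$ for $|k|\ge CR$. Hence $\|g_j\|\le CR^d$.

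Let $N:=2m+1$, $\phi_s:=2\pi s/N$ and $y_s:=\rho(\cos\phi_s,\sin\phi_s,0,\dots,0)$. Taylor expansion gives
$$\frac1N\sum_{s=1}^Ne^{ij\phi_s}e^{-i(k,y_s)}=\frac{(-i\rho/2)^j}{j!}(k_1+ik_2)^j+O\big((\rho|k|)^{j+1}\big).$$
Letting $\rho\to0$ proves (a).

Let $A$ be the set of $k$ with $R\le|k_1+ik_2|\le2R$ and $|k_s|\le R^\theta$ for $s>2$. Taking $j$ nearest to $\alpha\beta|k_1+ik_2|^\alpha$ gives $|\hat g_j(k)|\ge c$. Finally, $|A|\asymp R^{2+(d-2)\theta}=R^{\alpha+d\theta}\asymp N^\gamma$.

*The case $\alpha=1$, $d\ge3$.* A Peano curve provides a $2\pi$-periodic map $b$ from $\mathbb R$ onto the unit sphere of $\mathbb R^3\times\{0\}$ that is Hölder continuous of order $1/2$ and satisfies $b(x+\pi)=-b(x)$.

Let $\xi(w)$ be the bounded harmonic function on $|\operatorname{Im}w|<1$ with boundary values $\xi(x\pm i)=\pm\beta(1-1/R)b(x)$. It vanishes on the real axis and has mean zero on horizontal lines. It is therefore the real part of a periodic holomorphic map $\zeta$. Put
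$$z(w):=e^{\zeta(w)},\qquad g_w:=\sum_k\lambda_kz(w)^ke_k.$$
Since $|\xi|\le\beta(1-1/R)$, we have $\|g_w\|\le CR^d$.

Let $m:=\lceil R\log^2R\rceil$, and define $N=2m$ centers by $e^{-iy_j}=z(\pi j/m)$. If $\nu$ annihilates their sections, then $F_\nu(z(w))/\sin(mw)$ is holomorphic and periodic. The maximum principle gives $|F_\nu(z(w))|\le CR^de^{-m/R}$ on the line $\operatorname{Im}w=1-1/R$. Since $F_\nu(z(w))=\int g_w\,d\nu$, this proves (a) for points $w$ on that line.

Let $A$ be the set of $k$ with $R\le|(k_1,k_2,k_3)|\le2R$ and $|k_s|\le\sqrt R$ for $s>3$. For $k\in A$ choose $x$ with $\big|k/|k|-b(x)\big|^2\le C/R$, and let $w:=x+i(1-1/R)$. Then $\xi(w)=\beta(1-1/R)\,\mathbb EY$, where $Y$ is the boundary value $\pm b$ distributed according to harmonic measure at $w$.

The lower boundary has harmonic measure $1/(2R)$. On the upper boundary, harmonic measure is dominated by the Poisson kernel of a half-plane. The Hölder condition thus gives $\mathbb E|Y-b(x)|^2\le C(\log R)/R$. Hence
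$$\beta|k|-(k,\xi(w))\le\beta|k|\Big(\frac1R+\frac12\,\mathbb E\big|Y-k/|k|\big|^2\Big)\le C\log R.$$
This is (b), and $|A|\asymp R^{(d+3)/2}$.

*The case $1<\alpha<2$.* Apply Lemma 6 to $m:=\lceil R^{\alpha-1}\rceil$ points on a ray from the origin, with spacing $1+\operatorname{diam}\Sigma$. Take $J\asymp\log R$ and $h:=\log^2R$.

On $\mathcal B$ we have $|\kappa|\le R\log^CR$. So we may choose $\mu:=\lceil R^{2-\alpha}\log^CR\rceil$ with $\nabla^2\varphi\le(\mu/h)I$ on $\mathcal B$. By (7), also $\sum_ke^{-B(k,\kappa)}\le R^C$ there. The centers $y$ with $e^{-iy}\in W$ number at most $N:=\lceil R\log^CR\rceil$.

For $z=z_\xi$, put
$$g_z:=e^{-\varphi(\operatorname{Log}z)}\sum_k\lambda_kz^ke_k.$$
By (6), $\|g_z\|\le R^C$. Lemma 6 applied to $F_\nu$, with $\Phi=\varphi+C\log R$, shows that $g_z$ is within $R^Ce^{-\mu h}$ of the span of these sections. This proves (a).

For any fixed $C_2$, the set $\Sigma$ contains of order $R^{2\theta}$ points separated by $C_2R^{-\theta}$. Hence $\bigcup_{j\ge m/2}(\xi_j+\Sigma)$ contains of order $R^{\alpha-1+2\theta}=R$ such points $\xi$. For each of them $\kappa:=\kappa(\operatorname{Log}z_\xi)$ satisfies $|\kappa|\asymp R$. By (6), $|\hat g_{z_\xi}(k)|\ge c$ on the ball $|k-\kappa|\le R^\theta$.

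These balls are disjoint if $C_2$ is large, since $\nabla^2\omega\le CR^{-2\theta}I$ on them. Their lattice points form a set $A$ with $|A|\ge cR^{1+d\theta}$. ■

**Proposition 11** *Inequality (3) fails for every exponent smaller than $\gamma'$.*

**Proof** Put $M:=\lceil R^\theta\log R\rceil$. Choose an $M$-separated set $A\subseteq\mathbb Z^d$ with $|A|\asymp R/M$ as follows. If $\alpha\le1$, its points lie within distance one of the circle of radius $R$ in the plane of the first two coordinates. If $1<\alpha<2$, they are the points $(2jM,0,\dots,0)$ with $R\le2jM\le2R$.

Let $f:=|A|^{-1}\sum_{k\in A}e_k$ and $\varepsilon:=R^{-d-2}$. Then $n_c(f,\varepsilon)\le CR$. Let $g$ be a sum of $N$ sections within $2\varepsilon$ of $f$. We show that $N\ge cR^{\gamma'}/\log R$, and we may assume that $N\le R^d$. Note that $c/R\le|\hat g|\le2$ on $A$, while $|\hat g|\le2\varepsilon$ off $A$.

We apply Lemma 2 to pairs $(a,k-a)$ with $k\in A$.

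- If $\alpha\le1$, let $a$ range over the lattice points within $R^\theta$ of the segment $[k/4,3k/4]$, and use (5). There are of order $|A|R^{1+(d-1)\theta}$ pairs.
- If $1<\alpha<2$, let $a=k/2+u$ with $u\in\mathbb Z^d$ and $|u|\le R^\theta$. Put $U:=\omega(k)/2+(\nabla\omega(k),u)$ and $V:=\omega(k)/2-(\nabla\omega(k),u)$. There are of order $|A|R^{d\theta}$ pairs.

By (5) in the first case, and by Taylor expansion about $(k+k')/2$ in the second, $Z=O(1)$ on the diagonal and
$$Z\ge cR^{\alpha-2}|k-k'|^2-C$$
for pairs belonging to $k$ and $k'$.

The diagonal entries of $X$ are thus at least $c/R$. For distinct pairs with $k=k'$, the point $a+b'$ is not in $A$, so the entry is at most $C\varepsilon$. For $k\ne k'$, it is at most $Ce^{-c\log^2R}$. By Lemma 2, $N$ is at least the number of pairs, which is of order $R^{\gamma'}/\log R$ in both cases. ■

Theorems 5 and 8 and the examples of this section together prove the main result.

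**Theorem 12** *Let $d\ge2$, let $K$ be a kernel of the form (1) with any $\alpha,\beta>0$, and let $\gamma,\gamma'$ be given by the table in Section 1. There is a constant $C=C(K)$ such that (2) and (3) hold for every $f\in C(\mathbb T^d)$ with $\|f\|\le1$ and every $0<\varepsilon\le1/2$. Neither inequality holds with a smaller exponent for any $C$. In (2) this remains true if only $n(f,2\varepsilon)$ is to be bounded.*

## 6. Conclusion

For the kernels (1), the equality of closed spans proved by Micchelli et al. (2006) has a quantitative form that holds for each target and has optimal exponents. When $\alpha\ge2$, the number of sections is, up to logarithms and a doubling of the error, the size of the smallest connected set of frequencies that approximates the target. When $\alpha<2$, each of these counts can exceed the other by a power. For $d\ge3$, the exponent $\gamma$ at $\alpha=1$ exceeds its limits from both sides by $1/2$, so the Poisson kernel is exceptional in this family.

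We have not optimized the logarithmic factors. Several of our constructions use clustered centers and very large coefficients, and the exponents may change if numerical stability is required. The proofs also rely on periodicity and on measuring the error over the whole torus. They do not settle the corresponding question for arbitrary compact subsets of $\mathbb R^d$.
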